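# Empirical Bayes Regression Under the Gauss–Markov Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of the gain from nonparametric empirical Bayes regression survives when the errors are only known to be uncorrelated and homoskedastic. The main tool is an existence theorem. For every nondegenerate prior with finite variance and every noise level, there is an unbiased signal with constant conditional mean squared error under which the posterior mean is linear. The noise may depend on the parameter. We apply this to regression with $K$ orthonormal regressors and quadratic loss, maximizing the risk over error distributions separately at each coefficient vector. (i) With one regressor and Gauss–Markov errors of given variance, every estimator is dominated by an affine function of OLS. The same holds for every $K$ if only the mean of the errors and the risk of OLS are specified. (ii) On normalized $\ell_q$ balls with $q>2$, the smallest maximal risk of a permutation equivariant estimator under Gauss–Markov errors converges to the risk of linear shrinkage, whatever the shape of the distribution of the coefficients. Under a slowly growing fourth-moment bound, and with $T-K\to\infty$ residual degrees of freedom, a James–Stein estimator attains this limit uniformly. (iii) Without the fourth-moment bound no estimator attains it uniformly, and we find the limiting minimax regret.

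Key Words: complete class, equivariant estimation, least favorable distribution, linear shrinkage, minimax estimation

## 1. Introduction

This paper concerns the limits of empirical Bayes estimation in a regression with many orthonormal regressors. The setting is that of Knox, Stock and Watson (2004), hereafter KSW. With normal errors, the smallest risk of a permutation equivariant estimator is asymptotically the Bayes risk for a prior equal to the empirical distribution of the coefficients. Nonparametric empirical Bayes estimators attain it; see also Greenshtein and Ritov (2009) and Jiang and Zhang (2009). This risk can be far below that of linear shrinkage.

KSW describe the underlying Bayes rule as minimax among error distributions with given mean and variance. Their theorems establish minimaxity under additional martingale difference, mixing, smoothness and twelfth-moment conditions. We ask what can be guaranteed under the Gauss–Markov conditions alone. As in their Theorem 6, the supremum over error distributions is taken at each coefficient vector.

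We obtain three sets of results. The first identifies least favorable noise for an arbitrary prior. Whatever the prior, there is unbiased homoskedastic noise, depending on the parameter, for which the Bayes estimator is exactly linear. This yields a finite-sample complete class theorem. In particular, with one regressor and Gauss–Markov errors of given variance, every estimator is dominated in maximal risk, at all parameter values simultaneously, by a single affine function of OLS.

The second concerns equivariant estimation. Suppose that the coefficients have a bounded empirical moment of some order $q>2$. Then the guaranteed gain over linear shrinkage vanishes as $K\to\infty$, for every orthonormal design and every shape of the coefficient distribution. The errors that show this have sub-Gaussian tails, a smooth density, and exactly normal OLS residuals. Under a slowly growing fourth-moment bound, and with many residual degrees of freedom, the *parametric* empirical Bayes estimator is therefore asymptotically the uniformly best equivariant estimator in maximal risk.

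The third shows that these two side conditions are needed. Without the fourth-moment bound, the linear benchmark cannot be attained uniformly. With $q=2$, nonlinear rules can reduce the benchmark by a factor that approaches two, and asymptotically by no more.

Recent work extends the Gaussian benchmark to approximately normal estimates (Chen, Deb and Ignatiadis, 2026) and to correlated normal estimates (Han and Zhang, 2026). Koenker and Gu (2026) robustify the likelihood against contamination. Our results give the benchmark when no normal approximation is assumed.

There is also an older literature showing that linear estimators are minimax in nonparametric models (Hodges and Lehmann, 1950; Radner, 1958; Dykstra, 1990). There nature chooses the prior as well as the noise, so a conveniently chosen prior suffices. Bounds at every coefficient vector require every prior to be handled. Diaconis and Ylvisaker (1979) fix an exponential family and determine the priors that give linear posterior means. The discussion of Hansen (2022) and Pötscher and Preinerstorfer (2022) is about unbiased estimators, whereas ours may be biased.

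The closest work that we know is Akyol, Viswanatha and Rose (2012). For noise *independent* of the signal, they show that the posterior mean is linear only if one characteristic function is a specified power of the other. For a given prior such noise often does not exist. Theorem 1 shows that the obstruction disappears when only the first two conditional moments of the noise are fixed.

Section 2 defines the risks and estimators. Section 3 gives the main bounds, and Section 4 removes the side conditions. Proofs are in the appendix.

## 2. Risk and Estimators

### 2.1 Model and Maximal Risk

Let $X$ be a nonrandom $T\times K$ matrix with $X'X=TI_K$, and put $Q=X/\sqrt T$. In the local parameterization of KSW,

$$y=Qb+\varepsilon,\qquad b\in\mathbb R^K. \tag{2.1}$$

Choose $Q_\perp$ so that $(Q,Q_\perp)$ is orthogonal. The data are equivalent to the OLS estimator and the residual coordinates,

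$$\hat b=Q'y=b+\xi,\qquad u=Q_\perp'y=Q_\perp'\varepsilon,$$

where $\xi=Q'\varepsilon$. Write $|\cdot|$ for the Euclidean norm and $\|b\|_q=(K^{-1}\sum_i|b_i|^q)^{1/q}$.

Fix $\sigma>0$. We use three classes of distributions $f$ for $\varepsilon$:

- $\mathcal F_0$: $E\varepsilon=0$ and $E|\xi|^2=K\sigma^2$.
- $\mathcal F_{GM}$: $E\varepsilon=0$ and $E\varepsilon\varepsilon'=\sigma^2I_T$.
- $\mathcal F_\kappa$: the members of $\mathcal F_{GM}$ with $\operatorname{var}(\varepsilon'A\varepsilon)\le\kappa\sigma^4\operatorname{tr}(A^2)$ for every symmetric $A$.

Thus $\mathcal F_\kappa\subset\mathcal F_{GM}\subset\mathcal F_0$. Normal errors belong to $\mathcal F_2$. More generally, an orthogonal transformation of independent mean-zero variables with variance $\sigma^2$ and fourth moments at most $\kappa\sigma^4$ belongs to $\mathcal F_\kappa$, for $\kappa\ge2$.

An estimator $\tilde b$ is any measurable function of $y$; it may use $X$ and $\sigma$. Its risk and maximal risk are

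$$R(b,\tilde b;f)=K^{-1}E|\tilde b-b|^2,\qquad \bar R(b,\tilde b;\mathcal F)=\sup_{f\in\mathcal F}R(b,\tilde b;f). \tag{2.2}$$

The first is the risk of KSW multiplied by $T/K$. OLS has risk $\sigma^2$ throughout $\mathcal F_0$.

### 2.2 Equivariant and Linear Estimators

Let $\mathcal B$ be the set of estimators with $\tilde b(P\hat b,u)=P\tilde b(\hat b,u)$ for every permutation matrix $P$. It contains the equivariant class of KSW and allows any use of the residuals. Define

$$R^*(b;\mathcal F)=\inf_{\tilde b\in\mathcal B}\bar R(b,\tilde b;\mathcal F).$$

The infimum is taken for the given $b$, so $R^*$ is an oracle risk. For the classes above it also bounds from below the maximal risk of any estimator, averaged over the permutations of $b$. To see this, average the estimator over the group and use convexity of the loss and invariance of the classes.

Let $\Pi=I_K-K^{-1}\mathbf 1\mathbf 1'$, and let $\tau^2(b)=K^{-1}|\Pi b|^2$ be the empirical variance of the coefficients. Put

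$$\psi(t)=\frac{t\sigma^2}{t+\sigma^2}.$$

The linear rule $\hat b^{c}=\hat b-(1-c)\Pi\hat b$ shrinks OLS toward its average. For $f\in\mathcal F_{GM}$ and $c\in[0,1]$,

$$R(b,\hat b^{c};f)\le c^2\sigma^2+(1-c)^2\tau^2(b)+\sigma^2/K. \tag{2.3}$$

Moreover,

$$c^2\sigma^2+(1-c)^2t=\psi(t)+(t+\sigma^2)\Big(c-\frac{t}{t+\sigma^2}\Big)^2. \tag{2.4}$$

Hence $R^*(b;\mathcal F_{GM})\le\psi(\tau^2(b))+\sigma^2/K$. We call $\psi(\tau^2(b))$ the linear bound.

For $T>K$, let $\hat\sigma^2=|u|^2/(T-K)$ and $s^2=K^{-1}|\Pi\hat b|^2$. Let $\hat b^{JS}$ be the linear rule with $\hat c=(1-\hat\sigma^2/s^2)_+$, where $\hat c=0$ if $s^2=0$. This is a positive-part James–Stein estimator. Apart from the positive part and a degrees-of-freedom correction, it is the parametric empirical Bayes estimator of Section 5 of KSW.

## 3. Efficiency Bounds

### 3.1 Least Favorable Noise for an Arbitrary Prior

**Theorem 1.** Let $G$ be a distribution on $\mathbb R^d$ with mean $\mu$ and total variance $\tau^2=\int|b-\mu|^2dG(b)\in(0,\infty)$. Let $v>0$ and $\lambda=\tau^2/(\tau^2+v)$. There is a pair $(b,x)$ with $b\sim G$ such that, almost surely,

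$$E(x\mid b)=b,\qquad E(|x-b|^2\mid b)=v,\qquad E(b\mid x)=\mu+\lambda(x-\mu). \tag{3.1}$$

Consequently $E|\delta(x)-b|^2\ge\lambda v$ for every measurable $\delta$.

The first two conditions in (3.1) already give the linear rule the Bayes risk $\lambda v$. That rule is therefore minimax over all such noise, for every prior.

The noise must be allowed to depend on $b$. Suppose that $b=\pm1$ with equal probabilities and $v<1$. The third condition forces $|x|\le1+v$. Independent noise would then be bounded by $v$, and could not have variance $v$.

The proof adds noise in small steps. At each step the current value occasionally meets an independent copy and may be replaced by it. The backward regression is linear provided that the two replacement probabilities for each pair sum to one. A flow argument chooses these probabilities so that every value receives the same amount of noise.

### 3.2 A Complete Class

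**Theorem 2.**

(a) For every estimator $\tilde b$ there are constants $a\in\mathbb R^K$ and $c\in[0,1]$ such that
$$\bar R(b,a+c\hat b;\mathcal F_0)\le\bar R(b,\tilde b;\mathcal F_0)\quad\text{for all }b\in\mathbb R^K.$$

(b) If $K=1$, the same holds with $\mathcal F_{GM}$ in place of $\mathcal F_0$.

(c) If $K\ge2$, there is an estimator whose maximal risk over $\mathcal F_{GM}$ is not dominated by that of any affine function of $y$.

Parts (a) and (b) are finite-sample results that assume neither linearity nor unbiasedness. Part (c) shows that uncorrelatedness of the OLS errors carries some usable information. The next subsection shows that, away from very sparse coefficient vectors, this information is asymptotically of no help to the equivariant oracle.

### 3.3 Results for Equivariant Estimators

Fix $q\in(2,\infty)$ and $M>0$, and let $\Theta_K=\{b:\|b\|_q\le M\}$. This is the moment condition in Theorem 3 of KSW.

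**Theorem 3.** For every $\eta>0$ there are $\kappa$ and $K_0$, depending only on $(\eta,q,M,\sigma)$, with the following property. For all $T\ge K\ge K_0$, every orthonormal design and every $b\in\Theta_K$, there is $f_b\in\mathcal F_\kappa$ such that

$$\inf_{\tilde b\in\mathcal B}R(b,\tilde b;f_b)\ge\psi(\tau^2(b))-\eta. \tag{3.2}$$

Under $f_b$, the vector $u$ is $N(0,\sigma^2I_{T-K})$ and independent of $\xi$, and the $\xi_i$ are independent. Each $\xi_i$ is the sum of a nondegenerate normal variable and an independent variable bounded by a constant that depends only on $(\eta,q,M,\sigma)$.

**Theorem 4.** Let $K\to\infty$ and $T-K\to\infty$. Let $\kappa=\kappa_K\to\infty$ with $\kappa=o(\min\{K,T-K\})$. Then

$$\sup_{b\in\Theta_K}\big|R^*(b;\mathcal F_\kappa)-\psi(\tau^2(b))\big|\to0,\qquad \sup_{b\in\Theta_K}\big|\bar R(b,\hat b^{JS};\mathcal F_\kappa)-R^*(b;\mathcal F_\kappa)\big|\to0.$$

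If $\Theta_K$ is replaced by $\{b:\max_i|b_i|\le M,\ \tau(b)\ge\tau_0\}$ with $\tau_0>0$, the same holds for every fixed $\kappa\ge\kappa_0(M,\tau_0,\sigma)$.

Theorem 4 is the counterpart of Theorem 6 of KSW, with the James–Stein estimator in the role of their nonparametric estimator. The two benchmarks can differ by almost the entire risk of OLS. If half of the coefficients equal $M$ and half equal $-M$, then as $M/\sigma\to\infty$ the Gaussian Bayes risk divided by $\sigma^2$ tends to zero, while the linear bound divided by $\sigma^2$ tends to one.

The distributions $f_b$ are hard to tell from normal ones. The residuals have exactly their Gaussian-model distribution. If $\max_{t,i}|Q_{ti}|\to0$, Lyapunov's theorem also shows that any fixed number of the $\varepsilon_t$ are asymptotically i.i.d. $N(0,\sigma^2)$. In such designs the $\varepsilon_t$ are in general dependent. In the design $Q=(I_K,0)'$, which violates the moment conditions that KSW impose on the regressors, they are independent. Our results do not contradict the theorems of KSW. They show that some assumption beyond uncorrelatedness and light tails is indispensable.

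## 4. Results Under Weaker Assumptions

### 4.1 Dropping the Fourth-Moment Bound

In this section $\bar R$ and $R^*$ refer to $\mathcal F_{GM}$.

**Theorem 5.**

(a) As $K\to\infty$, $\sup_{b\in\Theta_K}|R^*(b)-\psi(\tau^2(b))|\to0$.

(b) Let $G$ be a finitely supported distribution on $\mathbb R$ with mean zero and variance $\tau^2>0$, and let $0\le c\le\tau^2/(\tau^2+\sigma^2)$. Every estimator with $\bar R(0,\tilde b)\le c^2\sigma^2$ satisfies
$$\int\bar R(b,\tilde b)\,dG^{\otimes K}(b)\ge c^2\sigma^2+(1-c)^2\tau^2.$$

(c) Let $r^*=\sigma^2\big(1-\sigma/\sqrt{\sigma^2+M^2}\big)^2$. For all $T\ge K\ge1$, with the infimum over all estimators,
$$r^*\le\inf_{\tilde b}\sup_{b\in\Theta_K}\big\{\bar R(b,\tilde b)-\psi(\tau^2(b))\big\}\le r^*+\sigma^2/K.$$

Equality holds in (b) for $c\hat b$. Letting $\tau\to\infty$ and translating the origin shows that an estimator whose maximal risk is below $\sigma^2$ at even one point has unbounded maximal risk. There is thus no Stein effect under this criterion.

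By (a) and (c), the minimax regret against the equivariant oracle tends to $r^*>0$, and a fixed linear rule attains this limit. Eldar, Ben-Tal and Nemirovski (2004) study minimax regret within the linear class. Here both the estimator and the oracle may be nonlinear.

### 4.2 Dropping the Condition $q>2$

**Theorem 6.** Let $K\ge2$.

(a) For every $b\in\mathbb R^K$,
$$R^*(b)\ge\tfrac12\min\{\tau^2(b),\,(1-K^{-1})\sigma^2\}\ge\tfrac12(1-K^{-1})\psi(\tau^2(b)).$$

(b) If $b$ has exactly one nonzero coordinate, then $R^*(b)\le\sigma^2(1+\sqrt{K-1})^2/(2K)$.

For $b=(M\sqrt K,0,\dots,0)'$ with $M>\sigma$, we have $\|b\|_2=M$ and $R^*(b)\to\sigma^2/2<\psi(M^2)$. So Theorem 5(a) fails for $q=2$. Letting $M/\sigma\to\infty$ shows that the factor $1/2$ in (a) is sharp.

The errors used for (a) depend on $b$ only through the empirical distribution of its coordinates. We do not determine the exact Bayes minimax risk when the errors must be independent of the coefficients.

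## Appendix

**Definitions and Notation.** Given a distribution for $\xi$, its *completion* is the distribution of $Q\xi+Q_\perp u$, where $u\sim N(0,\sigma^2I_{T-K})$ is independent of everything else. If $E\xi=0$, the completion lies in $\mathcal F_0$ when $E|\xi|^2=K\sigma^2$, and in $\mathcal F_{GM}$ when $E\xi\xi'=\sigma^2I_K$. The function $\psi$ is increasing, concave, 1-Lipschitz and at most $\sigma^2$.

The first lemma applies the flow argument familiar from graph orientation problems (cf. Hakimi, 1965).

**Lemma 1.** Let $p_1,\dots,p_n>0$ sum to one. Let $z_1,\dots,z_n\in\mathbb R^d$ satisfy $\sum_ip_iz_i=0$, and put $s=\sum_ip_i|z_i|^2$. There are $a_{ij}\in[0,1]$ such that

$$a_{ij}+a_{ji}=1\ \text{ for all }i,j,\qquad \sum_jp_ja_{ij}|z_j-z_i|^2=s\ \text{ for all }i. \tag{A.1}$$

*Proof.* Give the unordered pair $\{i,j\}$ the weight $w_{ij}=p_ip_j|z_i-z_j|^2$. For a nonempty set $S$ of indices, with mass $p(S)$ and weighted mean $z_S$,

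$$\sum_{\{i,j\}\subset S}w_{ij}=p(S)\sum_{i\in S}p_i|z_i-z_S|^2\le p(S)\,s. \tag{A.2}$$

Equality holds for the full index set, so the total weight is $s$.

Join a source to each pair $\{i,j\}$ by an edge of capacity $w_{ij}$. Join that pair to $i$ and to $j$ by edges of infinite capacity. Join each $i$ to a sink by an edge of capacity $p_is$.

Consider a cut of finite capacity, and let $S$ be the set of indices on its source side. Every pair on the source side is contained in $S$. The capacity is therefore at least $s-\sum_{\{i,j\}\subset S}w_{ij}+p(S)s$, which is at least $s$ by (A.2).

By the max-flow min-cut theorem there is a flow of value $s$. It saturates every edge at the source and at the sink. Let $a_{ij}$ be the fraction of $w_{ij}$ sent to $i$, and set $a_{ij}=1/2$ if $w_{ij}=0$. Then $\sum_ja_{ij}w_{ij}=p_is$, which gives (A.1). ∎

**Lemma 2.** Let $\tilde b$ be the projection of $\hat b$ onto a closed convex set $C$, and let $b\in C$. Suppose that $C-b$ lies in the span of orthonormal vectors $e_1,\dots,e_m$. Suppose also that $\alpha_1,\dots,\alpha_m>0$ satisfy $\sum_j(e_j'\Delta)^2/\alpha_j\le|\Delta|^2$ for all $\Delta\in C-b$. Then $K\bar R(b,\tilde b;\mathcal F_{GM})\le\sigma^2\sum_j\alpha_j$.

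*Proof.* Put $\Delta=\tilde b-b$. The projection inequality and the Cauchy–Schwarz inequality give

$$|\Delta|^2\le\xi'\Delta\le\Big\{\sum_j\alpha_j(e_j'\xi)^2\Big\}^{1/2}|\Delta|.$$

Hence $|\Delta|^2\le\sum_j\alpha_j(e_j'\xi)^2$. Take expectations. ∎

### Proof of Theorem 1

We may take $\mu=0$.

*Step 1: a Markov chain.* Suppose first that $G$ has finitely many atoms $z_1^0,\dots,z_n^0$, with masses $p_i^0>0$. Let $\gamma=N^{-1}\log(1/\lambda)$, with $N$ so large that $\gamma\le1/4$. We construct a Markov chain $I_0,\dots,I_N$ on $\{1,\dots,n\}$ with $I_0\sim p^0$, together with positions $z_i^k\in\mathbb R^d$. We write $x_k=z^k_{I_k}$ and $s_k=E|x_k|^2$.

Suppose that the distribution $p$ of $I_k$ is positive and that $z=z^k$ satisfies $\sum_ip_iz_i=0$. Take $a_{ij}$ from Lemma 1. For an array $g=(g_1,\dots,g_n)$ define

$$(Lg)_i=\sum_jp_ja_{ij}(g_j-g_i),\qquad \Gamma=I_n+\gamma L.$$

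Then $\Gamma$ is a stochastic matrix, with $\Gamma_{ij}=\gamma p_ja_{ij}$ for $j\ne i$. Use it as the transition matrix from $I_k$ to $I_{k+1}$. The distribution $p^+$ of $I_{k+1}$ satisfies

$$\frac{p_j^+}{p_j}=1+\gamma\sum_ip_i(a_{ij}-a_{ji})\in[1-\gamma,1+\gamma], \tag{A.3}$$

so it is positive.

Since $\max_i|(Lg)_i|\le2\max_i|g_i|$, the matrix $\Gamma$ is invertible. Define the new positions by $z^{k+1}=z^+=\Gamma^{-1}z$. Then

$$E(x_{k+1}\mid I_k)=x_k. \tag{A.4}$$

In particular $Ex_{k+1}=0$, and the construction can continue. Also

$$\max_i|z_i^+|\le(1-2\gamma)^{-1}\max_i|z_i|\le e^{4\gamma}\max_i|z_i|.$$

All positions are therefore bounded by $\lambda^{-4}\max_i|z_i^0|$. The $O(\cdot)$ terms below are uniform in $k$, $N$ and the state. From $z^+=z-\gamma Lz^+$ we obtain

$$z^+=z+O(\gamma),\qquad z^+=z-\gamma Lz+O(\gamma^2). \tag{A.5}$$

*Step 2: the conditional variance.* By (A.5) and (A.1),

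$$E(|x_{k+1}-x_k|^2\mid I_k=i)=\gamma\sum_jp_ja_{ij}|z_j-z_i|^2+O(\gamma^2)=\gamma s_k+O(\gamma^2).$$

Martingale increments are orthogonal, so $s_{k+1}=(1+\gamma)s_k+O(\gamma^2)$. Hence $s_N=\tau^2/\lambda+O(\gamma)$. The same orthogonality, conditionally on $I_0$, gives

$$E(|x_N-x_0|^2\mid I_0)=\gamma\sum_{k<N}s_k+O(\gamma)=s_N-s_0+O(\gamma)=v+O(\gamma). \tag{A.6}$$

*Step 3: the backward regression.* Bayes' rule, $a_{ij}=1-a_{ji}$ and $\sum_ip_iz_i=0$ give

$$E(x_k\mid I_{k+1}=j)-z_j=\gamma\frac{p_j}{p_j^+}\sum_ip_ia_{ij}(z_i-z_j)=\gamma\frac{p_j}{p_j^+}\{-z_j-(Lz)_j\}.$$

By (A.3) and (A.5), it follows that

$$E(x_k\mid I_{k+1})=(1-\gamma)x_{k+1}+O(\gamma^2).$$

The Markov property gives $E(x_0\mid I_{k+1})=E\{E(x_0\mid I_k)\mid I_{k+1}\}$. By induction,

$$E(x_0\mid I_N)=(1-\gamma)^Nx_N+O(\gamma)=\lambda x_N+O(\gamma). \tag{A.7}$$

Since $x_0$ and $x_N$ are functions of $I_0$ and $I_N$, (A.6) and (A.7) remain true when we condition on $x_0$ and on $x_N$, respectively.

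*Step 4: passage to the limit.* For general $G$, choose finitely supported mean-zero distributions $G_m\Rightarrow G$ whose total variances are positive and tend to $\tau^2$. Conditional expectations on increasingly fine finite partitions provide these. Apply Steps 1–3 to $G_m$, with $N$ sufficiently large for each $m$. This produces pairs $(b^{(m)},x^{(m)})$ with bounded second moments such that $b^{(m)}\sim G_m$ and

$$E(x^{(m)}\mid b^{(m)})=b^{(m)},\qquad E(|x^{(m)}-b^{(m)}|^2\mid b^{(m)})\le v+1/m,$$

$$E\big|E(b^{(m)}\mid x^{(m)})-\lambda x^{(m)}\big|\to0.$$

A subsequence converges weakly to a pair $(b,x)$ with $b\sim G$ and finite second moments. For bounded continuous $g$, uniform integrability gives

$$E\{(x-b)g(b)\}=0,\qquad E\{(b-\lambda x)g(x)\}=0.$$

If also $g\ge0$, Fatou's lemma gives $E\{|x-b|^2g(b)\}\le v\,Eg(b)$. Therefore $E(x\mid b)=b$, $E(b\mid x)=\lambda x$ and $E(|x-b|^2\mid b)\le v$.

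The first two identities imply $\tau^2=E(b'x)=\lambda E|x|^2$. Hence $E|x-b|^2=\tau^2/\lambda-\tau^2=v$, and the conditional inequality is an equality almost surely. This proves (3.1). The risk of the posterior mean is $(1-\lambda)^2\tau^2+\lambda^2v=\lambda v$. ∎

### Proof of Theorem 2

*Parts (a) and (b).* Write $\bar R(b)$ for the maximal risk of $\tilde b$. Under every $f\in\mathcal F_0$, the risk of $a+c\hat b$ is

$$r_b(a,c)=K^{-1}|a-(1-c)b|^2+c^2\sigma^2.$$

Only points with $\bar R(b)<\infty$ impose a constraint. For each of them the set $\{(a,c)\in\mathbb R^K\times[0,1]:r_b(a,c)\le\bar R(b)\}$ is compact. It suffices to show that the sets for any finitely many points $b^1,\dots,b^n$ have a common element.

Let $D=\{a:|a|\le\max_j|b^j|\}\times[0,1]$. Each $r_b$ is convex and continuous, so the minimax theorem gives

$$\min_D\max_j\{r_{b^j}-\bar R(b^j)\}=\max_\pi\min_D\sum_j\pi_j\{r_{b^j}-\bar R(b^j)\}, \tag{A.8}$$

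where $\pi$ ranges over priors on these points.

Fix $\pi$, with mean $\mu$ and total variance $\tau^2$, and let $\lambda=\tau^2/(\tau^2+K\sigma^2)$. The point $((1-\lambda)\mu,\lambda)\in D$ has average risk $\lambda\sigma^2$. If $\tau^2>0$, apply Theorem 1 to $\pi$ with $v=K\sigma^2$. At $b^j$, use the completion of the conditional distribution of $x-b$ given $b=b^j$. It belongs to $\mathcal F_0$, and to $\mathcal F_{GM}$ if $K=1$. The vector $u$ carries no information about $b$, so $\sum_j\pi_j\bar R(b^j)\ge\lambda\sigma^2$. This inequality is trivial if $\tau^2=0$. Thus (A.8) is nonpositive, as required.

*Part (c).* Let $C$ be an equilateral triangle in $\mathbb R^K$, and let $\tilde b$ be the projection of $\hat b$ onto it. At a vertex $b$, take $e_1$ along the angle bisector and $e_2$ orthogonal to it in the plane of $C$. Every $\Delta\in C-b$ has $(e_1'\Delta)^2\ge3(e_2'\Delta)^2$. Lemma 2 therefore applies with $\alpha_1=6/5$ and $\alpha_2=2/3$. At each vertex, $K\bar R\le28\sigma^2/15$.

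The uniform prior on the vertices has some variance $t$ in every direction of the plane. Under Gauss–Markov errors, the best affine function of $y$ has average risk $2\psi(t)/K$ for this prior. If the triangle is so large that $t>14\sigma^2$, this exceeds $28\sigma^2/(15K)$. ∎

### Proof of Theorem 3

*Step 1: truncation.* For $B>M$, let $I=\{i:|b_i|\le B\}$ and $n=|I|$. Then $n/K\ge1-M^2/B^2$. Let $G$ be the empirical distribution of $(b_i)_{i\in I}$, with mean $\mu$ and variance $\tau_I^2$. For $i\notin I$ we have $|b_i-\mu|\le2|b_i|$, so

$$\tau^2(b)\le K^{-1}\sum_i(b_i-\mu)^2\le\tau_I^2+4M^qB^{2-q}.$$

Choose $B$ so that $4M^qB^{2-q}+\sigma^2M^2/B^2\le\eta/3$. Then

$$(n/K)\,\psi(\tau_I^2)\ge\psi(\tau^2(b))-\eta/3. \tag{A.9}$$

If $\tau_I^2\le\eta/3$, the right side of (3.2) is negative and normal errors suffice. Assume from now on that $\tau_I^2>\eta/3$.

*Step 2: the errors.* Put $h^2=\min\{\sigma^2/2,\eta/3\}$ and $v=\sigma^2-h^2$. Let $(\beta,x)$ be the pair given by Theorem 1 for $G$ and $v$. Its slope satisfies $\lambda\ge\lambda_0=\eta/(\eta+3\sigma^2)$. Because $\mu+\lambda(x-\mu)=E(\beta\mid x)$ lies in $[-B,B]$, we have $|x|\le3B/\lambda_0$.

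Next round $x$ randomly to a grid, using the triangular dither of quantization theory (Gray and Stockham, 1993). Write $x=h(j+t)$ with $j$ an integer and $-1/2\le t<1/2$. Given $(\beta,x)$, let $w$ equal $h(j-1)$, $hj$ or $h(j+1)$, with respective probabilities

$$\tfrac12(\tfrac12-t)^2,\qquad \tfrac34-t^2,\qquad \tfrac12(\tfrac12+t)^2.$$

Then $w$ has conditional mean $x$ and conditional variance $h^2/4$. It takes at most $J=6B/(\lambda_0h)+4$ values.

For $i\in I$, draw $w_i$ from the distribution of $w$ given $\beta=b_i$, and set $\hat b_i=w_i+\zeta_i$ with $\zeta_i\sim N(0,3h^2/4)$. For $i\notin I$, draw $\hat b_i\sim N(b_i,\sigma^2)$. All draws are independent.

Each $\xi_i=\hat b_i-b_i$ has mean zero and variance $\sigma^2$. For $i\in I$ we also have $|w_i-b_i|\le4B/\lambda_0+2\sigma$. The completion $f_b$ therefore has the stated structure. It lies in $\mathcal F_\kappa$ for a $\kappa$ that depends only on $B/\lambda_0$ and $\sigma$.

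*Step 3: the use of equivariance.* Let $\tilde b\in\mathcal B$ have finite risk, and put $\delta_i=E\{\tilde b_i\mid(w_j)_{j\in I}\}$. If $w_i=w_j$, exchanging coordinates $i$ and $j$ preserves the conditional distribution of $(\hat b,u)$. Equivariance then gives $\delta_i=\delta_j$. We may therefore compare $\delta$ with the best rule that is constant on ties, as Orlitsky and Suresh (2015) do in distribution estimation.

For each grid value $g$ with $p_g=\Pr(w=g)>0$, define

$$m_g=E(\beta\mid w=g),\qquad N_g=\sum_{i\in I}1\{w_i=g\},\qquad S_g=\sum_{i\in I}(b_i-m_g)1\{w_i=g\}.$$

Jensen's inequality and minimization within each group give, with $0/0=0$,

$$KR(b,\tilde b;f_b)\ge E\sum_{i\in I}(\delta_i-b_i)^2\ge E\sum_{i\in I}(b_i-m_{w_i})^2-\sum_gE\frac{S_g^2}{N_g}. \tag{A.10}$$

The first term on the right is $nE\{\beta-E(\beta\mid w)\}^2$. Since $w$ is a randomization of $x$, Theorem 1 bounds it below by

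$$n\frac{\tau_I^2v}{\tau_I^2+v}\ge n\{\psi(\tau_I^2)-h^2\}.$$

For the second term, $S_g$ is a sum of independent variables and $ES_g=0$ by the definition of $m_g$. Hence $ES_g^2\le4B^2np_g$. Also $EN_g=np_g$ and $\operatorname{var}N_g\le np_g$, so $\Pr(N_g<np_g/2)\le4/(np_g)$. On that event we use $S_g^2/N_g\le4B^2N_g$. This gives

$$E\frac{S_g^2}{N_g}\le\frac{2ES_g^2}{np_g}+4B^2\cdot\frac{np_g}{2}\cdot\frac4{np_g}\le16B^2.$$

Combining these bounds with (A.9) and (A.10),

$$R(b,\tilde b;f_b)\ge\psi(\tau^2(b))-\eta/3-h^2-16B^2J/K.$$

Take $K_0\ge48B^2J/\eta$. ∎

### Proof of Theorem 4

The upper bound is the usual argument for minimizing an estimated risk (cf. Beran and Dümbgen, 1998). Write $\tau=\tau(b)$, $V=K^{-1}|\Pi\xi|^2$, $W=K^{-1}b'\Pi\xi$ and $\bar\xi=K^{-1}\mathbf 1'\xi$. The loss of $\hat b^c$ is

$$\Lambda(c)=\bar\xi^2+c^2V+(1-c)^2\tau^2-2c(1-c)W.$$

The coefficient $\hat c$ minimizes $\hat\Lambda(c)=(1-c)^2s^2+(2c-1)\hat\sigma^2$ over $[0,1]$. Since $s^2=\tau^2+2W+V$,

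$$\hat\Lambda(c)-\Lambda(c)=-\bar\xi^2+2(1-c)W+(1-2c)(V-\hat\sigma^2).$$

This is affine in $c$. For every $c\in[0,1]$ it follows that

$$\Lambda(\hat c)\le\Lambda(c)+2|W|+2|V-\hat\sigma^2|.$$

Under $f\in\mathcal F_\kappa$ we have $EW^2=\sigma^2\tau^2/K$, $EV=(1-K^{-1})\sigma^2$ and $E\hat\sigma^2=\sigma^2$. We also have $\operatorname{var}V\le\kappa\sigma^4/K$ and $\operatorname{var}\hat\sigma^2\le\kappa\sigma^4/(T-K)$. Take $c=\tau^2/(\tau^2+\sigma^2)$ and use (2.3) to obtain

$$\bar R(b,\hat b^{JS};\mathcal F_\kappa)\le\psi(\tau^2)+\frac{3\sigma^2}{K}+\frac{2\sigma\tau}{\sqrt K}+2\sigma^2\Big(\sqrt{\frac\kappa K}+\sqrt{\frac{\kappa}{T-K}}\Big).$$

On $\Theta_K$ we have $\tau\le M$, so the remainder tends to zero uniformly. Since $\hat b^{JS}\in\mathcal B$, this also bounds $R^*$. Theorem 3 gives the matching lower bound, because $\kappa_K$ eventually exceeds the constant required for any fixed $\eta$.

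For the last assertion, repeat Steps 2 and 3 of the preceding proof with $B=M$, $I=\{1,\dots,K\}$ and $\lambda_0=\tau_0^2/(\tau_0^2+\sigma^2)$. The required $\kappa$ then does not depend on $\eta$. ∎

### Proof of Theorem 5

*Part (a).* Combine Theorem 3, the inclusion $\mathcal F_\kappa\subset\mathcal F_{GM}$, and (2.3).

*Part (b).* Put $S^2=\tau^2+\sigma^2$ and $\lambda=\tau^2/S^2$. Let $(b_i,x_i)$, $i=1,\dots,K$, be independent copies of the pair in Theorem 1 for $G$ and $v=\sigma^2$. Given $b$, the completion of $x-b$ lies in $\mathcal F_{GM}$. Since $E(b\mid x,u)=\lambda x$,

$$\int\bar R(b,\tilde b)\,dG^{\otimes K}(b)\ge\psi(\tau^2)+K^{-1}E|\tilde b(x,u)-\lambda x|^2. \tag{A.11}$$

Unconditionally, $x$ has mean zero and covariance $S^2I_K$. At $b=0$, let $\xi$ equal $x$ with probability $\sigma^2/S^2$ and equal zero otherwise. Its completion lies in $\mathcal F_{GM}$, so

$$c^2\sigma^2\ge\bar R(0,\tilde b)\ge(\sigma^2/S^2)\,K^{-1}E|\tilde b(x,u)|^2.$$

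By the triangle inequality in $L^2$, the last term in (A.11) is at least $S^2(\lambda-c)^2$. Now apply (2.4).

*Part (c).* Put $S^2=M^2+\sigma^2$, $\lambda=M^2/S^2$ and $c^*=1-\sigma/S$. Then $c^*\le\lambda$ and

$$r^*=(c^*)^2\sigma^2=S^2(\lambda-c^*)^2.$$

The function $t\mapsto(c^*)^2\sigma^2+(1-c^*)^2t-\psi(t)$ is convex. By (2.4) it equals $r^*$ at both $t=0$ and $t=M^2$. Thus (2.3), applied to $\hat b^{c^*}$, gives the upper bound.

Suppose that some estimator has maximal regret $r<r^*$. Then $\bar R(0,\tilde b)\le r=c^2\sigma^2$ for some $0\le c<c^*$. Let $G$ be uniform on $\{-M,M\}$. Every $b$ in the support of $G^{\otimes K}$ lies in $\Theta_K$ and has $\psi(\tau^2(b))\le\psi(M^2)$. Part (b) and (2.4) then give $r\ge S^2(\lambda-c)^2>r^*$, a contradiction. ∎

### Proof of Theorem 6

*Part (a).* We use the fact that the posterior mean is linear when the noise is an independent copy of the signal. Write $\tau=\tau(b)$ and assume that $\tau>0$.

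Let $b'$ and $b''$ be independent uniform permutations of $b$. The vector $\Pi b''$ has mean zero and covariance $K\tau^2\Pi/(K-1)$. Put

$$p=\min\{1,(1-K^{-1})\sigma^2/\tau^2\},\qquad \xi=Z\,\Pi b''+\zeta.$$

Here $Z$ is Bernoulli($p$), and $\zeta$ is centered normal with the nonnegative definite covariance $\sigma^2I_K-pK\tau^2\Pi/(K-1)$. The variables $b'$, $b''$, $Z$ and $\zeta$ are independent. The completion of $\xi$ lies in $\mathcal F_{GM}$.

An equivariant estimator has the same maximal risk at every permutation of $b$. That maximal risk is therefore at least the Bayes risk for estimating $b'$ from $(b'+\xi,u)$. Reveal $Z$ and $\zeta$ to the statistician. On $\{Z=1\}$ the data reduce to $\Pi b'+\Pi b''$. By symmetry, the posterior mean of $\Pi b'$ is half of this sum. Its risk is $E|\Pi b'-\Pi b''|^2/(4K)=\tau^2/2$. Hence $R^*(b)\ge p\tau^2/2$. The second inequality follows from $\psi(t)\le\min\{t,\sigma^2\}$.

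*Part (b).* Suppose that the nonzero coordinate is the first. Let $C$ be the convex hull of the permutations of $b$. Projection onto $C$ is equivariant.

For $\Delta\in C-b$, the coordinates $\Delta_2,\dots,\Delta_K$ have a common sign and sum to $-\Delta_1$. Thus $\Delta_1^2\ge\sum_{j\ge2}\Delta_j^2$. Let $m=\sqrt{K-1}$, $\alpha_1=(1+m)/2$, and $\alpha_j=(1+m)/(2m)$ for $j\ge2$. Then $\alpha_1\ge1$ and $\alpha_1^{-1}+\alpha_2^{-1}=2$, so

$$\sum_j\frac{\Delta_j^2}{\alpha_j}=|\Delta|^2-(1-\alpha_1^{-1})\Big(\Delta_1^2-\sum_{j\ge2}\Delta_j^2\Big)\le|\Delta|^2.$$

Lemma 2 applies, with $\sum_j\alpha_j=(1+m)^2/2$. ∎
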